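# Sharp Rates for Adaptive Split Balancing Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ji and Bradic proved that their adaptive split balancing forest is minimax over Hölder classes when it cuts at medians, in which case the cuts ignore the responses. For supervised cuts, which leave a fraction α < 1/2 of the points on each side, their rate is much slower. We prove a strictly faster rate for the same forest, for every α < 1/2 and every smoothness level. The new exponent is the exact worst case over honest cut rules. The forest's own least-squares rule attains it in the Lipschitz class when α ≥ 1/4, and in every Hölder class when α is close to 1/2. In dimension at least two, this rule is never minimax for α < 1/2, whatever the leaf size and the number of trees. A simple restriction on the cut directions restores minimax optimality.

## 1 Introduction

Random forests [4] choose their cuts from the responses. This feature makes them useful in practice and hard to analyze, and exact convergence rates are known mostly for variants that give it up.

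Let $(X_i,Y_i)_{i=1}^N$ be i.i.d. copies of $(X,Y)\in[0,1]^d\times\mathbb R$. We estimate $m(x)=\mathbb E[Y\mid X=x]$ in integrated mean squared error (IMSE). For Hölder smoothness $s$, the minimax rate is $N^{-2s/(2s+d)}$ [11].

Mondrian and tessellation forests reach this rate for small $s$ with data-independent cuts [9, 10]. For supervised trees, nearly minimax rates are known under a sufficient impurity decrease condition [16], or when the whole tree is optimized at once [17]. Bettinger, Portier and Saumard [3] show that random split directions can produce very elongated cells. They obtain nearly minimax Lipschitz rates by bounding the aspect ratios of the cells.

Zhang, Ji and Bradic [18] instead use every direction equally often along each path. Each cut minimizes a squared error, subject to leaving an α-fraction of the points in both children. Write
$$\gamma=\log(1-\alpha)/\log\alpha\in(0,1].$$
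Their main result, Theorem 3.1, gives the rate $N^{-2s\gamma/(2s\gamma+d)}$. This is minimax only for α = 1/2, and it leaves open whether the loss for α < 1/2 comes from the proof or from the algorithm.

**Table 1.** IMSE rates. The exponent θ is defined in (2.1).

| Method | Rate | Smoothness | Cuts |
|---|---|---|---|
| [9], [10] | $N^{-2s/(2s+d)}$ | $s\le1.5$, $s\le2$ | Data-independent |
| [3] | $(N/\log N)^{-2/(2+d)}$ | $s=1$ | Supervised, shape constraint |
| [18] | $N^{-2s\gamma/(2s\gamma+d)}$ | all $s$ | Supervised if α < 1/2 |
| Theorems 2.2, 2.3 | $N^{-\theta/(1+\theta)}$ | all $s$ | As in [18] |
| Theorem 3.1 | $N^{-2s/(2s+d)}$ | all $s$ | Supervised, side-length floor |

We show that it comes from both. Theorem 2.2 improves the rate for every α < 1/2, and Theorem 2.3 gives matching lower bounds. Theorem 2.4 shows that a polynomial loss remains for every α < 1/2 when $d\ge2$. The lower bounds rest on smooth regression functions that make the least-squares rule follow a prescribed partition over many rounds of cuts. All trees then commit the same error, so averaging does not help. Section 3 adds a variant, related to [3], that removes the loss.

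## 2 Adaptive Split Balancing Forest

Fix an integer $q\ge0$ and $\beta\in(0,1]$, and let $s=q+\beta$. As in [18], $X$ is uniform on $[0,1]^d$ and the following conditions hold.

**Assumption 1.** The partial derivatives of $m$ of order at most $q$ are bounded by $L_0$. Those of order $q$ are β-Hölder with constant $L_0$.

**Assumption 2.** The noise $\varepsilon=Y-m(X)$ satisfies $\mathbb E[\varepsilon^2\mid X]\le M$.

**Algorithm 1.** Given $\alpha\in(0,1/2]$, $w\in(0,1]$ and $k\le\lfloor wN\rfloor$, let $\hat m$ be the average of $B$ independently randomized trees $\hat m_b$, each built as follows.

1. Split the indices at random into $\mathcal I$ and $\mathcal J$, with $|\mathcal I|=\lfloor wN\rfloor$. Let $n_L$ count the $\mathcal I$-points in a node $L$.
2. Cut each node with $n_L\ge2k$ in a direction used least often on its path. The cut must be *admissible*: each child keeps at least $\max(k,\lfloor\alpha n_L\rfloor)$ of the $\mathcal I$-points.
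3. In each leaf, fit a polynomial of degree at most $q$ to the $\mathcal I$-points by least squares, and clip it to $[-L_0,L_0]$.

A rule for the choices in step 2 is *honest* if it does not use $(Y_i)_{i\in\mathcal I}$. The *least-squares rule* of [18] is honest. It fits a polynomial of degree at most $q$ to the $\mathcal J$-points of the node. It then takes the admissible cut for which a two-level step function best fits the residuals.

We have added only the rounding and the clipping to [18]. Clipping allows statements in expectation for every $B$. Without it, the proofs give the same bounds for $B\le N$, with the upper bounds in the $O_p$ sense used in [18].

### 2.1 Cut locations and approximation error

The bias of a tree is controlled by the diameters of its leaves. The argument of [18] counts cuts along a path that always enters the smaller child, but measures shrinkage along a path that always enters the larger one. We treat all paths together, in the spirit of the Malthusian exponent of fragmentation theory [2].

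Let $\varphi(a)=\max_{\alpha\le p\le1-\alpha}\{p^a+(1-p)^a\}$. Define θ as the unique positive root of
$$\varphi(1+2s-\theta)\,\varphi(1-\theta)^{d-1}=1,\tag{2.1}$$
and put $\kappa=\gamma/(\gamma+d-1)$. If $d=1$ or α = 1/2, then $\theta=2s/d$. Otherwise
$$2s\gamma/d<2s\kappa\le\theta<2s/d.\tag{2.2}$$

Throughout, $N$ is large and $k\ge C_0\log N$ for a large constant $C_0$. Constants never depend on $N$, $k$, $B$ or the cut rule.

### 2.2 Theoretical results

**Lemma 2.1.** Fix $D>0$. With probability at least $1-N^{-D}$, the leaves of a tree satisfy
$$\sum_L|L|\operatorname{diam}(L)^{2s}\le C(k/N)^\theta,\qquad \max_L\operatorname{diam}(L)\le C(k/N)^\kappa .$$

Let $\mathcal R$ be the supremum of $\mathbb E\int(\hat m-m)^2$ over all laws satisfying Assumptions 1 and 2.

**Theorem 2.2.** For every honest rule and every $B$,
$$\mathcal R\le C\{1/k+(k/N)^\theta\}.$$
In particular, $k\asymp N^{\theta/(1+\theta)}$ gives $\mathcal R\le CN^{-\theta/(1+\theta)}$. If $|\varepsilon|\le M$, then also
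$$\mathbb E\|\hat m-m\|_\infty\le C\{\sqrt{\log N/k}+(k/N)^{s\kappa}\}.$$

For α < 1/2, these bounds strictly improve Theorems 3.1 and 3.3 of [18], whose exponents are $2s\gamma/d$ and $s\gamma/d$.

**Table 2.** Values of $y$ in the IMSE rate $N^{-y}$.

| $(d,s,\alpha)$ | [18] | Theorem 2.2 | Minimax |
|---|---|---|---|
| (2, 1, 0.25) | 0.17 | 0.44 | 0.50 |
| (5, 1, 0.25) | 0.08 | 0.21 | 0.29 |
| (5, 2, 0.25) | 0.14 | 0.32 | 0.44 |

### 2.3 Lower bounds

**Theorem 2.3.** Let $d\ge2$, α < 1/2 and $w<1$. For all $k$ and $B$,
$$\mathcal R\ge(\log N)^{-C}\{1/k+(k/N)^\theta\}$$
in each of the following cases:

- (a) for a suitable honest rule;
- (b) for the least-squares rule, if $\alpha\ge\alpha_0$, where $\alpha_0<1/2$ depends only on $d,q,\beta$;
- (c) for the least-squares rule with $q=0$ and β = 1, if α ≥ 1/4 or $k\ge N^{3/4}$.

Thus, in the Lipschitz class with α ≥ 1/4, the best-tuned forest of [18] has worst-case IMSE $N^{-\theta/(1+\theta)}$ up to logarithms. The same holds in every Hölder class when $\alpha\ge\alpha_0$. The next result covers all α < 1/2.

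**Theorem 2.4.** Let $d\ge2$, α < 1/2 and $w<1$. There is $d'>d$ such that the least-squares rule satisfies, for all $k$ and $B$,
$$\mathcal R\ge(\log N)^{-C}N^{-2s/(2s+d')}.$$

## 3 Forests with a Side-Length Floor

The loss arises because balancing the numbers of cuts keeps shortening sides that are already short.

**Algorithm 2.** Proceed as in Algorithm 1, but allow direction $j$ whenever side $j$ has length at least $(k/N)^{1/d}$ or is a longest side. Any rule may choose the direction and the admissible cut, using all the responses. One example is the CART criterion with $w=1$.

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and let $X$ have a density bounded away from zero and infinity. For every $\alpha\in(0,1/2]$ and $B$, Algorithm 2 satisfies
$$\sup_x\mathbb E[\hat m(x)-m(x)]^2\le C\{1/k+(k/N)^{2s/d}\}.$$
The choice $k\asymp N^{2s/(2s+d)}$ gives the minimax rate.

The principle of correcting the geometry of the cells is that of [3]. Here internal nodes may be very elongated, all smoothness levels are covered, and no logarithm is lost.

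## 4 Discussion

Balanced directions do not make supervised cuts optimal, and (2.1) gives their worst-case cost. For the least-squares rule with α below the ranges in Theorem 2.3, we only bracket the tuned rate between Theorems 2.2 and 2.4. We have not optimized the logarithms in the lower bounds. As usual for worst-case bounds, the hard functions depend on $N$ and $k$, and they are not claimed to be typical.

---

# Supplementary Materials

**Notation.** Put $\ell=\log N$ and fix a large $D$. For a box $A$, let $|A|$ be its volume, $h_j(A)$ its side lengths, and $\|\cdot\|_A$ the supremum norm on it. Put $\delta_A=(\ell/(N|A|))^{1/2}$. Let $\Pi_A$ be the $L^2(A)$ projection onto polynomials of degree at most $q$. The *core* of $A$ is the concentric box with halved sides.

In Algorithm 1, the cuts on a path come in *rounds* of $d$, one per direction. A cut has a relative position $z\in(0,1)$ in its side, and $\omega(z)=(z(1-z))^{-1/2}$. Fix a smooth $K$ supported in $[-1,1]$ with $0\le K\le K(0)=1$ and $\int K=1$. Let $K_\rho=\rho^{-1}K(\cdot/\rho)$.

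## A Auxiliary Lemmas

The first two lemmas hold for any density bounded away from zero and infinity. They follow the uniform-over-boxes approach of [15]. Let $\hat{\mathbb E}$ denote the average over $\mathcal I$, or over $\mathcal J$ when $w<1$.

**Lemma S.1.** Fix $f(X,Y)$ with $|f|\le1$. There is an event $\mathcal E$ of probability at least $1-N^{-D}$ on which
$$|(\hat{\mathbb E}-\mathbb E)[gP\mathbf 1_{A'}]|\le C\|P\|_A|A|\delta_A$$
for $g\in\{1,f\}$, all boxes $A'\subseteq A$ with $|A|\ge\ell/N$, and all polynomials $P$ of degree at most $2q+1$. If $f=1$, the event does not involve the responses.

**Lemma S.2.** On $\mathcal E$, every node $L$ has the following properties.

1. $n_L\asymp N|L|$ and $\delta_L\le C\sqrt{\ell/k}$. In particular, leaves have volume of order $k/N$.
2. Admissible cuts have $z\in[c,1-c]$. For uniform $X$, they have $z\in[\alpha-C\delta_L,1-\alpha+C\delta_L]$. Conversely, for uniform $X$ and $|L|\ge Ck/N$, every $z\in[\alpha+C\delta_L,1-\alpha-C\delta_L]$ is admissible.
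3. The least-squares fit to values $y_i$ is bounded on $L$ by $C\max_U|\hat{\mathbb E}[yU\mathbf 1_L]|/|L|$. Here $U$ ranges over monomials of degree at most $q$ in the coordinates that map $L$ to $[0,1]^d$.

So the unclipped tree equals $\sum_iW_i(x)Y_i$, where the weights reproduce polynomials and satisfy $|W_i|\le C/k$. They vanish except at the $\mathcal I$-points in the leaf of $x$.

Volumes decrease geometrically along a path, so $\sum\delta_L\le C$ along it. For uniform $X$, if $L$ lies $t$ rounds and fewer than $d$ further cuts below $A$, this gives
$$c\alpha^t\le h_j(L)/h_j(A)\le C(1-\alpha)^t.\tag{A.1}$$

**Lemma S.3.** Let $X$ be uniform and $Y=m(X)=af(X)+P(X)$, with $a\ge0$, $|f|\le1$ and $\deg P\le q+1$. Put $a_L=a+\operatorname{osc}_LP$. On $\mathcal E$, either least-squares fit in a node $L$ is within $Ca_L\delta_L$ of $\Pi_Lm$ on $L$.

Moreover, let $I$ be the side being cut, and let $\bar m$ be the average of $m$ over the other sides. The least-squares rule maximizes, over admissible cuts $x$, a function within $Ca_L|I|\delta_L$ of
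$$G(x)=\omega(z)\Big|\int_{\min I}^x(\bar m-\Pi_I\bar m)\Big| .$$

Finally, for $I=[a,b]$, write $\int_a^x(F'-\Pi_IF')=F(x)-Q_IF(x)$. Then $Q_IF$ is a polynomial of degree at most $q+1$, and integration by parts gives
$$\|Q_IF\|_I\le C\Big(|F(a)|+|F(b)|+\frac1{|I|}\int_I|F|\Big),\qquad \|\Pi_IF'\|_I\le C\frac{\operatorname{osc}_IF}{|I|}.\tag{A.2}$$
The operator $Q_I$ extends to continuous $F$, fixes constants, and commutes with affine rescaling.

## B Proofs of the upper bounds

*Proof of (2.2).* The left side of (2.1) is continuous and strictly increasing in θ, and it is below 1 at θ = 0. Taking $p=1/2$ shows that it is at least 1 at $2s/d$. Equality holds there if $d=1$ or α = 1/2. Otherwise the inequality is strict, by strict convexity in the first factor.

At $2s\kappa$, the left side is at most $(1-\alpha)^{2s(1-\kappa)}\alpha^{-2s\kappa(d-1)}=1$. Finally, γ < 1 gives $\kappa>\gamma/d$. ∎

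*Proof of Lemma 2.1.* Work on $\mathcal E$, fix $j$, and let $\Phi(L)=|L|^{1-\theta}h_j(L)^{2s}$. Put $\lambda_j=\varphi(1+2s-\theta)$ and $\lambda_i=\varphi(1-\theta)$ for $i\ne j$. If $A$ is cut in direction $i(A)$ into $A_1,A_2$, Lemma S.2 gives
$$\Phi(A_1)+\Phi(A_2)\le\lambda_{i(A)}e^{C\delta_A}\Phi(A).$$
By induction over the cuts,
$$\sum_{\text{leaves }L}\Phi(L)\prod_{\text{nodes }A\supsetneq L}\big(\lambda_{i(A)}e^{C\delta_A}\big)^{-1}\le1 .$$
By (2.1), the λ's of a full round multiply to 1. Also $\sum\delta_A\le C$, so $\sum_L\Phi(L)\le C$. Use $|L|\le Ck/N$ and sum over $j$ to get the first claim.

By (A.1), $h_i(L)\ge c\,h_j(L)^{1/\gamma}$ for all $i,j$. Hence $Ck/N\ge|L|\ge c\,h_j(L)^{1/\kappa}$, which is the second claim. ∎

*Proof of Theorem 2.2.* By convexity, it suffices to treat one tree. Clipping only reduces the error, and $\mathcal E^c$ contributes $O(N^{-D})$. Let $P_x$ be the Taylor polynomial of $m$ at $x$. On $\mathcal E$, the unclipped error is
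$$\sum_iW_i(x)\varepsilon_i+\sum_iW_i(x)\{m(X_i)-P_x(X_i)\}.$$
The second sum is $O(\operatorname{diam}(L)^s)$, and Lemma 2.1 bounds its contribution to both claims.

For the first sum, take $f=1$ and condition on everything except $(Y_i)_{i\in\mathcal I}$. By honesty, its second moment is at most $C/k$. If $|\varepsilon|\le M$, take $f=\varepsilon/M$ instead. Lemmas S.1 and S.2(3) then bound the sum uniformly by $C\sqrt{\ell/k}$. ∎

## C Proofs of the lower bounds

In every construction $|Y|$ is bounded by a small constant, so clipping is inactive on $\mathcal E$.

### C.1 The stochastic error

We adapt the potential nearest neighbor count of [8] to show that every honest rule satisfies
$$\mathcal R\ge c/(k\ell^{d-1}).\tag{C.1}$$

Take $m=0$ and independent symmetric noise $\pm\sigma$, with σ small. Let $\tilde m=B^{-1}\sum_b\hat m_b\mathbf 1_{\mathcal E_b}$, where $\mathcal E_b$ is the event of tree $b$ for $f=1$. Write $\mathbf X$ for all the covariates, and put $\bar W_i=\mathbb E[W_i(x)\mathbf 1_{\mathcal E}\mid\mathbf X]$.

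Honesty gives $\mathbb E[\tilde m(x)\varepsilon_i\mid\mathbf X]=\sigma^2\bar W_i$. By Bessel's inequality, $\mathbb E\tilde m(x)^2\ge\sigma^2\mathbb E\sum_i\bar W_i^2$.

If $\bar W_i\ne0$, then $\prod_j|X_{ij}-x_j|\le Ck/N$. The expected number of such $i$ is at most $Ck\ell^{d-1}$. Also $\mathbb E\sum_i\bar W_i=\mathbb P(\mathcal E)\ge1/2$. Cauchy–Schwarz therefore gives $\mathbb E\sum_i\bar W_i^2\ge c/(k\ell^{d-1})$. Since $\mathbb E[\hat m(x)-\tilde m(x)]^2\le CN^{-D}$, (C.1) follows.

The remaining constructions are noiseless. By Jensen's inequality,
$$\mathcal R\ge\int(m-\mathbb E\hat m_1)^2 .\tag{C.2}$$
It therefore suffices to show that, on $\mathcal E$, the error of one tree is close to a deterministic function on a deterministic set. The event $\mathcal E^c$ changes $\mathbb E\hat m_1$ by only $O(N^{-D})$.

We also record one estimate. Suppose the side ratios of $L$ are $O(\Omega)$, and $|L|\ge cv$ with $v\ge k/N$. Each side $I$ has $|I|\le C\Omega|L|^{1/d}$, so $d\ge2$ gives
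$$|I|\delta_L\le C\Omega v^{1/d}\sqrt{\ell/k}.\tag{C.3}$$

### C.2 Proof of Theorem 2.3

By (C.1), we may assume $k\ge\ell^{d+41}(N/k)^\theta$, and we need only prove $\mathcal R\ge\ell^{-C}(k/N)^\theta$. In particular, $\delta_L\le\ell^{-19}$.

**The reference partition.** Put $a_1=1+2s-\theta$ and $a_j=1-\theta$ for $j\ge2$. Let $p_j^\circ\in\{\alpha,1/2\}$ attain $\varphi(a_j)$. Set $p_j=\alpha+\ell^{-3}$ if $p_j^\circ=\alpha$, and $p_j=1/2$ otherwise.

In direction $j$, divide $[0,1]$ recursively in proportions $p_j:1-p_j$, starting from generation 0. Write $c_I$ for the cut point of a reference interval $I$. For $T=O(\ell)$, using $p_j$ in place of $p_j^\circ$ changes lengths in generation $T$ by bounded factors.

Let $\pi_j=(p_j^\circ)^{a_j}/\varphi(a_j)$, and let $u_j=\lfloor(T+1)\pi_j\rfloor$. This is a mode of the Binomial$(T,\pi_j)$ law, so it has probability at least $1/(T+1)$. *Select* the $n_j=\binom T{u_j}$ intervals of generation $T$ whose path takes the $p_j$-piece exactly $u_j$ times. Their common length $h_j$ satisfies
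$$n_jh_j^{a_j}\ge c\,\varphi(a_j)^T/(T+1).$$

Products of selected intervals are called selected boxes. Each has volume $V=\prod h_j$, and their total volume is $\mu=V\prod n_j$. For a large constant $C_1$, take the largest $T$ with $V\ge C_1k/N$, or $T=0$ if there is none. Then $T=O(\ell)$ and $V\asymp k/N$. Multiplying the last display over $j$ and using (2.1) gives
$$\mu h_1^{2s}\ge c\,\ell^{-d}(k/N)^\theta.\tag{C.4}$$

Put $\rho_j=h_j\ell^{-5}$. Consider a node in the first $T$ rounds whose reference box contains a selected box. If its faces are within $\ell\rho_j$ of the reference faces, then the reference cut is admissible by Lemma S.2(2).

**Part (a).** Let $F_j^0$ be functions on $\mathbb R$ that are $\frac12$-Hölder with bounded constants. They are zero in this part and are chosen in part (b). With Λ large and then $c_1$ small, put
$$F_j=F_j^0*K_{\rho_j}+\Lambda\sqrt{\rho_j}\cos(\cdot/\rho_j),\qquad m(x)=c_1\sum_j\rho_j^{s+1/2}F_j'(x_j).$$
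We have $|F_j-F_j^0|\le C\sqrt{\rho_j}$, and $|F_j^{(u)}|\le C\rho_j^{1/2-u}$ for $1\le u\le q+2$. Hence Assumption 1 holds, and $|m|\le C\rho_*^s$ with $\rho_*=\max_j\rho_j$.

Suppose that on $\mathcal E$ the tree reproduces every selected box, with face errors at most $\ell\rho_j$. Since $V\asymp k/N$, the leaves below these nodes have sides of order $h_j$. By (A.2) and Lemma S.3, their predictions are
$$O\Big(\sum_j\rho_j^s\sqrt{\rho_j/h_j}+\rho_*^s\delta_L\Big)=o(\rho_*^s).$$

On the core of a selected box, the mean square of $m$ is at least the sum of the variances of its components. For large Λ, this is at least $c\rho_*^{2s}$. So (C.2) and (C.4) give
$$\mathcal R\ge c\mu\rho_1^{2s}\ge\ell^{-C}(k/N)^\theta.$$

The supposition holds for the rule that cuts at relative position $p_j$ whenever this is admissible, and at a sample median otherwise. This proves (a).

**Part (b).** We choose $F_j^0$ so that the least-squares rule satisfies the same supposition. Assume α ≥ 1/3, fix $j$, and drop it from the notation. The constants in Steps 1 and 2 depend only on $q$.

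*Step 1: a series of cusps.* For a small $\eta<1/12$ and signs $\sigma_I$, put
$$F^0=\sum_I\sigma_Ig_I,\qquad g_I(x)=\big(\sqrt{\eta|I|}-\sqrt{|x-c_I|}\big)_+ ,$$
where the sum is over generations less than $T$. On $I$, write $F^0=A_I+\sigma_Ig_I+D_I$, where $A_I$ collects the ancestors' terms and $D_I$ the descendants' terms.

If a descendant $I'$ has $g_{I'}(x)\neq0$, then $|x-c_I|\ge|I'|/4$. Summing geometric series gives
$$|D_I(x)|\le C\sqrt{\eta|x-c_I|},\qquad\int_I(g_I+|D_I|)\le C(\eta|I|)^{3/2}.$$
Both $g_I$ and $D_I$ vanish at the endpoints of $I$.

On either side of $I$, the $(u+1)$-th nearest ancestral cut is at distance at least $(3/2)^u|I|/3$ from $I$, for $u\ge1$. Hence
$$|A_I'(x)|\le C\operatorname{dist}(x,\partial I)^{-1/2}.$$
These bounds give $|F^0(x)-F^0(c_I)|\le C\sqrt{|x-c_I|}$ on $I$. For two given points, apply this at the first cut that separates them, or use the bound on $A_I'$ if there is none. This shows that $F^0$ is $\frac12$-Hölder with constant $C$.

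*Step 2: the maximum is at the cusp.* From the root downwards, let $\sigma_I$ be the sign of $(A_I-Q_IA_I)(c_I)$, with $\operatorname{sign}0=1$. By (A.2), for small η,
$$\sigma_I(F^0-Q_IF^0)(c_I)\ge\sqrt{\eta|I|}-C\eta^{3/2}\sqrt{|I|}\ge\tfrac12\sqrt{\eta|I|}.$$

Let $|I|\ge h$, and let $\hat I$ have endpoints within $\ell\rho$ of those of $I$. Rescaling to $[0,1]$ and using the Hölder bound gives $Q_{\hat I}F^0-Q_IF^0=o(\sqrt{|I|})$ on $I$. So $U=\sigma_I(F^0-Q_{\hat I}F^0)$ satisfies
$$\tfrac13\sqrt{\eta|I|}\le U(c_I)\le C\sqrt{|I|}.$$

An admissible cut $x$ has $r=|x-c_I|\le2(1-2\alpha)|I|$. For α near 1/2, both $A_I$ and $Q_{\hat I}F^0$ have slope $O(|I|^{-1/2})$ on this window. Therefore
$$U(x)=U(c_I)-\sqrt r\,\{1+O(\sqrt\eta)+O(\sqrt{1-2\alpha})\}.$$
Fix η small, and then take $1-2\alpha$ small. Then $U>0$ on the window. Since ω ≥ 2 and ω is Lipschitz there,
$$\omega(z_x)|U(x)|\le\omega(z_{c_I})|U(c_I)|-\sqrt r ,\tag{C.5}$$
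where $z_x$ is the relative position of $x$ in $\hat I$.

*Step 3: sampling error.* Replacing $F^0$ by $F$ changes both sides of (C.5) by $O(\sqrt\rho)$. In the same units, the error in Lemma S.3 is $O(\rho_*^s|I|\delta_L\rho^{-s-1/2})$.

All side ratios are $O(\Omega)$, with $\Omega=((1-\alpha)/\alpha)^T$. By (C.3) with $v=V$, this error is also $O(\sqrt\rho)$ provided $k\ge\ell^3\Omega^{2s+4}$. We have $T\le3\ell$, and $k\ge N^{\theta/(1+\theta)}\ge N^{c(s,d)}$ by (2.2). So the proviso holds for α close enough to 1/2.

The chosen cut thus lies within $C\rho\le\ell\rho$ of $c_I$. Induction over the cuts proves the supposition, and hence (b).

**Part (c).** Now θ < 1, so $p_j=1/2$ for $j\ge2$. Write $H=h_1$, $h=2^{-T}$, $p=p_1$ and $\rho=\rho_1$. We have $H\asymp e^{-bT}$, where
$$b=-\pi_1\log\alpha-(1-\pi_1)\log(1-\alpha)=-(\log\varphi)'(3-\theta).$$
Since $\pi_1\le\alpha$, we have $b\le\log2$, and so $h\le CH$.

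*Step 1: the leaves are large enough.* We claim that
$$k\ge\ell^{40}\max\{H^{-2},(H/h)^2\}.\tag{C.6}$$
If $k\ge N^{3/4}$, both terms in the maximum are at most $V^{-2}\le C\sqrt N$, and the claim follows.

Suppose α ≥ 1/4. By (C.4), $H^{-2}\le C\ell^d(N/k)^\theta$. Next, $b\ge\log(4/3)$ and $\varphi(3)\le7/16$. Convexity of $\log\varphi$ and (2.1) give
$$2(\log2-b)\le\log\tfrac94<-\log\varphi(3)\le\theta b-\log\varphi(3-\theta)=\theta\{b+(d-1)\log2\}.$$
Hence $(H/h)^2\le C(N/k)^\theta$, which proves (C.6).

*Step 2: a series of spikes.* We exploit the end-cut preference of CART [5, 6, 7]. Put
$$F(x)=\sum_Ie_IK((x-c_I)/\rho),$$
summed over reference intervals in direction 1 of generation $t\le T$ and length at least $H$. The spikes have disjoint supports.

Define $c_I$ and $e_I$ from the root downwards. The chord $\lambda_I=Q_IF$ is determined by earlier generations. Of the two points at relative positions $p$ and $1-p$, let $c_I$ be one where $|\lambda_I|$ is larger. This choice does not affect lengths or (C.4). Set
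$$e_I=-(T+1-t)\operatorname{sign}\lambda_I(c_I).$$

Let $m_0(x)=F'(x_1)+H^{-2}\sum_{j\ge2}x_j$ and $m=c_1\rho^2\ell^{-1}m_0$. For small $c_1$, Assumption 1 holds. We compute in the units of $m_0$.

*Step 3: the tree follows the spikes.* Consider the first $T$ rounds, on paths leading to selected intervals in direction 1. We prove two statements by induction:

- every cut $\hat c$ in direction 1 satisfies $|\hat c-c_I|\le\rho$ and $|F(\hat c)-e_I|\le0.1$;
- every other cut satisfies $|z-1/2|\le\ell^{-2}$.

In round $t$, the sides $j\ge2$ are then of order $g=2^{-t}\ge h$. The intended cuts are admissible by Lemma S.2(2), and Lemma S.3 applies with $a_L\le C(\ell^6/H+g/H^2)$.

For a cut along a side $I$ with $j\ge2$, we have $G=\frac12H^{-2}|I|^2\sqrt{z(1-z)}$. By (C.6), the relative sampling error is $O(\ell^6\delta_LH/h)=O(\ell^{-13})$. This proves the second statement.

In direction 1, the squared sampling error is at most
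$$\frac{Ca_L^2\ell}{Ng^{d-1}}\le\frac{C\ell^{13}}{kH^2}=o(1),$$
where we used $NHh^{d-1}\asymp k$. Let $\hat I$ be the actual side, and put $y=|\lambda_I(c_I)|$. On the admissible range,
$$|Q_{\hat I}F-\lambda_I|\le0.1+o(1),\qquad|\lambda_I|\le y+o(1),\qquad\omega(z)\le\omega(p)\{1+O(\ell^{-3})\}.$$

All values of $F$ are $O(\ell)$. Away from the spike of $I$, this range contains only descendants' spikes, whose heights are at most $|e_I|-1$. There we have
$$G/\omega(p)\le y+|e_I|-0.9+o(1),$$
whereas $G(c_I)/\omega(p)\ge y+|e_I|-0.1-o(1)$. Thus $|\hat c-c_I|\le\rho$.

On the spike of $I$, the chord $Q_{\hat I}F$ equals a constant $\hat\lambda$ up to $o(1)$, and $\omega(z)=\omega(p)+O(\ell^{-5})$. So $|F(\hat c)-\hat\lambda|\ge|e_I-\hat\lambda|-o(1)$. By symmetry, suppose $e_I\ge1$. Then $\hat\lambda\le0.1+o(1)$ and $0\le F(\hat c)\le e_I$, which forces $F(\hat c)=e_I-o(1)$. The induction is complete.

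*Step 4: the bias.* Let $I$ be selected and $|x_1-c_I|\le\rho$. The leaf of $x$ has first side of order $H$, and its other sides are $O(h)$. By (A.2) and Lemma S.3, the error at $x$ is
$$F'(x_1)+O(\ell/H)=\rho^{-1}\{\pm K'((x_1-c_I)/\rho)+o(1)\}.$$
These points have total volume $2\rho n_1\ge\ell^{-5}\mu$. By (C.2), $\mathcal R\ge\ell^{-C}\mu H^2$, and (C.4) proves (c). ∎

### C.3 Proof of Theorem 2.4

Choose $p\in(\alpha,1/2)$ with $\log_2((1-p)/p)\le s/(8s+4d)$. Choose ν < 1 larger than the binary entropy of $p$ in bits, and put
$$d'=d+(d-1)(1-\nu)\gamma .$$
By (C.1) and $d'<2d$, it suffices to prove $\mathcal R\ge\ell^{-C}(k/N)^{2s/d'}$ for $k\ge N^{s/(2s+d)}$.

Use the reference partitions with $p_1=p$ and $p_j=1/2$ for $j\ge2$. Let $T$ be the largest integer with $2^{-Td'}\ge C_1k/N$, or $T=0$ if that integer is negative. Put $h=2^{-T}$ and $\rho=h\ell^{-5}$.

We use piecewise polynomial wavelets in the sense of [1]. They are multiplied by Haar functions so that each is hidden from earlier cuts. This resembles the staircase structure studied for CART in [13].

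*Step 1: a profile with a prescribed best cut.* Let $P^*$ be the orthogonal polynomial of degree $q$ for the weight $v$ on $[0,1]$, normalized by $P^*(1)=1$. Theorem 7.2 of [12] states that, for a nondecreasing weight, the square root of the weight times $|P^*|$ is largest at the right endpoint. So $R(v)=vP^*(v)$ satisfies $R(v)^2\le v$. Also $R$ is orthogonal on $[0,1]$ to polynomials of degree less than $q$.

Define $\Psi_j(z)=R(z/p_j)$ for $z\le p_j$, and $\Psi_j(z)=R((1-z)/(1-p_j))$ otherwise. Integration by parts shows that $\psi_j=\Psi_j'$ is orthogonal to polynomials of degree at most $q$. Moreover,
$$\frac{\Psi_j(z)^2\omega(z)^2}{\omega(p_j)^2}\le\min\Big\{\frac{1-p_j}{1-z},\frac{p_j}z\Big\}\le1-|z-p_j| .$$
Since ω ≥ 2, it follows that
$$|\Psi_j(z)|\,\omega(z)\le\omega(p_j)-|z-p_j|,\qquad\Psi_j(p_j)=1.\tag{C.7}$$

Let $\chi_j$ equal $1/p_j$ to the left of $p_j$ and $-1/(1-p_j)$ to the right. These are the means of $\psi_j$ on the two pieces.

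*Step 2: the regression function.* Let $\psi_{j,t}(x_j)$ and $\chi_{j,t}(x_j)$ be obtained by transferring $\psi_j$ and $\chi_j$ affinely to every interval of generation $t-1$, keeping their heights. Put $\chi_{-j,t}=\prod_{i\ne j}\chi_{i,t}$ and $\chi_{-j,0}=1$. For a large constant Λ, define
$$g=\sum_{t=1}^T\sum_{j=1}^d\Big[\psi_{j,t}\,\chi_{-j,t-1}+\Lambda\big\{\psi_{j,t}-(1-\tfrac1d)\chi_{j,t}\big\}\chi_{-j,t}\Big],$$
extended by zero outside the cube. Then $|g|\le C\ell$, and $g$ is a polynomial of degree at most $q$ on every box of generation $T$.

Let $\tilde g$ be $g$ convolved with $K_\rho$ in each coordinate. Put $m_0=\tilde g+\sin(x_1/\rho)$ and $m=c_1\rho^s\ell^{-1}m_0$. For small $c_1$, Assumption 1 holds.

Consider a reference node about to be cut in round $t$ along its $j$-th side $I$. A bar denotes averaging over its other sides, which have generation $t-1$ or $t$. On $I$, the terms of $g$ of level $u$ average as follows.

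- For $u<t$, they give a polynomial of degree at most $q$.
- For $u\ge t$, the terms $\psi_{i,u}\chi_{-i,u-1}$ with $i\ne j$ give a constant if $u=t$, and zero if $u>t$. The term with $i=j$ gives $\psi_{j,u}\bar\chi_{-j,u-1}$.
- For $u\ge t$, the terms containing Λ sum to $\Lambda\psi_{j,u}\bar\chi_{-j,u}$. This is because $\psi_{i,u}$ and $\chi_{i,u}$ have the same mean on side $i$.

Since $\bar\chi_{-j,u}=0$ for $u>t$, we obtain on $I$
$$\bar g=P_0+b\,\psi_{j,t}+b'\psi_{j,t+1},\qquad\deg P_0\le q.\tag{C.8}$$
Here $b=\bar\chi_{-j,t-1}+\Lambda\bar\chi_{-j,t}$ and $b'=\bar\chi_{-j,t}\mathbf 1_{\{t<T\}}$.

The number $|\bar\chi_{-j,t-1}|$ lies in $[1,\alpha^{-d}]$, and $|\bar\chi_{-j,t}|$ is zero or lies in the same range. For $\Lambda\ge2\alpha^{-d}$, it follows that $|b|\ge1$ and $|b'|\le2|b|/\Lambda$.

*Step 3: the tree follows the reference partition.* Consider nodes in the first $T$ rounds whose reference sides all have length at least $h$. We show by induction that their cuts lie within $\ell^2\rho=h\ell^{-3}$ of the reference cuts. Let $\hat I$ be the actual side being cut.

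The average of $m_0$ over the other actual sides has the form $\bar g+E_1+E_2$. The term $E_1$ accounts for moving and smoothing those sides, and for the sine if $j\ne1$. It is uniformly $O(\ell^{-2})$. The term $E_2$ is $\bar g*K_\rho-\bar g$, plus the sine if $j=1$. Its integral over any interval is $O(\ell\rho)$.

By (C.8), orthogonality and (A.2), the projection of this average on $\hat I$ is $P_0+O(\ell^{-2})$. Let $z$ now denote relative position in $I$. On $[\alpha/2,1-\alpha/2]$, we get
$$G/|I|=|b|\,\big|\Psi_j(z)\omega(z)+\Delta(z)\big|+O(\ell\rho/|I|).$$
Here Δ is $(b'/b)\,\omega(z)\int_0^z\psi_{j,t+1}$, integrated in the coordinate $z$, plus a function whose supremum and Lipschitz constant are $o(1)$. Thus $\Delta(p_j)=o(1)$, and Δ is $\frac14$-Lipschitz for large Λ.

We claim that
$$|\Psi_j\omega+\Delta|(z)\le|\Psi_j\omega+\Delta|(p_j)-|z-p_j|/2 .$$
If $|z-p_j|\ge8|\Delta(p_j)|$, this follows from (C.7) and the triangle inequality. Otherwise $\Psi_j\omega+\Delta>0$ at $z$, and (C.7) applies directly.

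The side ratios are $O(\Omega)$, with $\Omega=((1-p)/p)^T\le k^{1/4}$. By (C.3) with $v=h^d$, the error in Lemma S.3 is $O(\ell\rho)$. The reference cut is admissible by Lemma S.2(2). So the chosen cut lies within $C\ell\rho\le\ell^2\rho$ of it.

*Step 4: the bias.* Call a box of generation $T$ *long* if its first side is at least $h^\nu$. At a uniform point, the mean of $-\log_2$ of the first side is $T$ times the entropy of $p$. By Markov's inequality, long boxes have total volume at least $c$. Step 3 applies to all their ancestors.

Let $L$ be a leaf below the node that reproduces a long box $A$. By (A.1), $h_j(L)\le Ch\,(h_1(L)/h^\nu)^\gamma$ for $j\ge2$. Therefore
$$ch^{d'}\le|L|\le Ch^{d'}\big(h_1(L)/h\big)^{1+(d-1)\gamma},$$
and so $h_1(L)\ge ch$.

Suppose $L$ contains a point $x$ in the core of $A$, and let $P$ be the polynomial equal to $g$ on $A$. On $L$ we have $|\tilde g-P|=O(\ell^{-4})$, except within $\ell^2\rho$ of a face of $A$, where it is $O(\ell)$. If $L$ meets such a layer, the corresponding side of $L$ is at least $h/5$. So the layers fill a fraction $O(\ell^{-3})$ of $L$, and $\Pi_L\tilde g=P+o(1)$.

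By (A.2), the projection of the sine is $o(1)$. Lemma S.3 now shows that the error at $x$ is $\sin(x_1/\rho)+o(1)$, in the units of $m_0$. By (C.2),
$$\mathcal R\ge c\rho^{2s}\ell^{-2}\ge\ell^{-C}(k/N)^{2s/d'}.\qquad∎$$

## D Proof of the result for the side-length floor

*Proof of Theorem 3.1.* Treat one tree on $\mathcal E$, and put $r=(k/N)^{1/d}$. Every node has volume at least $cr^d$, so its longest side is at least $cr$. Thus every side that is cut has length at least $cr$. By Lemma S.2(2), all sides stay above $c'r$.

Leaves have volume at most $Cr^d$, so their sides are at most $C'r$. The bias is therefore $O(r^s)$. The leaf of $x$ also lies in a deterministic box $A_x$ of volume $O(k/N)$.

Rescaled monomials are averages of indicators of sub-boxes, as shown in the proof of Lemma S.1. By Lemma S.2(3), the noise term is at most
$$\frac Ck\sup_{\text{boxes }A\subseteq A_x}\Big|\sum_{i\in\mathcal I}\varepsilon_i\mathbf 1_A(X_i)\Big| .$$

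For a pointwise measurable VC-subgraph class of centered functions with envelope $F$, the supremum of an $n$-term i.i.d. sum has second moment at most $Cn\,\mathbb EF^2$. The constant depends only on the VC index [14, Theorems 2.6.7 and 2.14.1]. Here $F=|\varepsilon|\mathbf 1_{A_x}$, so this moment is $O(k)$. The noise term therefore has second moment $O(1/k)$. Conclude as in Theorem 2.2. ∎

## E Proofs of the auxiliary lemmas

*Proof of Lemma S.1.* Rescale $A$ to $[0,1]^d$. The coefficients of $P$ are then $O(\|P\|_A)$. Since $u^r=\int_0^1\mathbf 1_{\{u\ge v\}}\,d(v^r)$ for $r\ge1$, every monomial is an average of indicators of sub-boxes. It therefore suffices to treat $P=1$ and $g\ge0$.

Apply Bernstein's inequality and a union bound to the at most $(N+1)^{2d}$ boxes $A''$ with vertices on the grid of mesh $1/N$. The deviations are at most $C(\sqrt{|A''|\ell/N}+\ell/N)$. Every box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $2d/N$. This gives the claim. ∎

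*Proof of Lemma S.2.* A box of volume less than $\ell/N$ lies in one of volume $\ell/N$. It thus holds at most $C\ell<k$ points and is not a node.

For a node, Lemma S.1 gives $k\le n_L\le CN|L|$. So $\delta_L\le C\sqrt{\ell/k}$, which is small when $C_0$ is large. Applying Lemma S.1 again gives $n_L\asymp N|L|$, proving (1).

Applying (1) to both children gives $z\in[c,1-c]$. For uniform $X$, the fraction of points to the left of position $z$ is $z+O(\delta_L)$, which proves (2).

The empirical Gram matrix of the rescaled monomials, divided by $|L|$, is within $O(\delta_L)$ of its population version. The latter has eigenvalues bounded below by a positive constant. This proves (3). ∎

*Proof of Lemma S.3.* The function $m-\Pi_Lm$ is $af$ plus a polynomial of size $O(a_L)$ on $L$. It is orthogonal to polynomials of degree at most $q$. By Lemmas S.1 and S.2(3), its least-squares fit is $O(a_L\delta_L)$. This is the first claim.

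The residuals sum to zero, so the rule maximizes $|\hat S|\,\omega(\hat z)$. Here $\hat z$ is the fraction of the node's $\mathcal J$-points to the left of the cut. The quantity $\hat S$ is the sum of their residuals, divided by the number of $\mathcal J$-points in the node.

Averaging over the other sides is an orthogonal projection that preserves polynomials of degree at most $q$, so it commutes with $\Pi_L$. Lemma S.1 and the first claim therefore give
$$\hat z=z+O(\delta_L),\qquad|I|\hat S=\int_{\min I}^x(\bar m-\Pi_I\bar m)+O(a_L|I|\delta_L).$$
Since ω is bounded and Lipschitz on the admissible range, the second claim follows. ∎
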